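# Scalable and Nearly Minimax Precision Factor Analysis with Arbitrarily Many Sparse Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A precision factor model writes the precision matrix of a $d$-variate Gaussian vector as $\Lambda\Lambda^{\rm T}+\Delta$, with $\Delta$ diagonal. We study models in which each column of $\Lambda$ has at most $s$ nonzero entries. The number of columns is unrestricted, so the conditional independence graph may be complete.

For every fixed $s$ and $\epsilon$, and all large $d$, we give an estimator that uses $n\ge d^{\epsilon}$ observations and $O(nd^{3+\epsilon})$ arithmetic operations. With high probability, its Kullback–Leibler loss per variable exceeds that of the best such model by at most $(d^\epsilon/n)^{1/2}$. The true Gaussian distribution need not belong to the class. We require only that the smallest eigenvalue of its correlation matrix be at least $\exp(-d^{c})$, for a constant $c=c(s,\epsilon)>0$.

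When $s\log^3d\le n\le d^{3/2}/s$, we show that the minimax rate is $(s\log d/n)^{1/2}$, so the estimator is optimal up to a factor $d^{\epsilon/2}$. If the model holds and each variable loads on at most $m$ factors, a companion convex program recovers the graph from $O(md^\epsilon/\rho^2)$ observations, where $\rho$ is the smallest nonzero absolute partial correlation. The constants grow very rapidly with $s$ and $1/\epsilon$.

**Key Words:** Factor width, Gaussian graphical models, Ill-conditioning, Minimax rates, Oracle inequalities, Precision factor models, Scalable computation

## 1 Introduction

Chandra, Müller and Sarkar (2021) proposed modeling a large precision matrix as $\Omega=\Lambda\Lambda^{\rm T}+\Delta$, with sparse $d\times q$ loadings $\Lambda$. They sought a flexible model with scalable computation and nearly minimax accuracy.

Their convergence theorem covers a small part of this model. It requires a bounded spectrum and $sq\log(dq)=o(n)$, where $s$ is the column sparsity. Fewer than $n$ variables can then have any neighbor, so every connected graph with $d>n$ is excluded. We ask whether scalability and nearly minimax accuracy can be achieved together when the number of factors is arbitrary and the dependence is very strong. We show that they can, for every fixed $s$.

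**Existing Results:** The usual guarantees for the graphical lasso (Friedman et al., 2008; Rothman et al., 2008) and CLIME (Cai et al., 2011) deteriorate polynomially with measures of conditioning. Misra et al. (2020) remove this dependence for graphs of degree $k$, using a search that takes time $d^{O(k)}$.

Efficient methods without conditioning assumptions are known for $s=2$. By Boman et al. (2005), this is the class of matrices that become diagonally dominant after rescaling, also called walk-summable. Kelner et al. (2020) recover sparse walk-summable graphs in polynomial time. For the subclass with nonnegative partial correlations, Soloff et al. (2020) obtain the minimax rate $(\log d/n)^{1/2}$ in a symmetrized Stein loss, without assuming a sparse graph.

For general $s$, the direct approach considers all $\binom ds$ supports of a factor. The difficulty in avoiding this search is cancellation: a combination of $s$ variables can have tiny variance even though each variable has large variance. The same difficulty arises in sparse regression. There, Kelner et al. (2023) construct about $d^{s-1/2}$ features in which all $s$-sparse combinations have short expansions, and Chandrasekaran et al. (2025) obtain polynomial time for random supports.

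**The Proposed Approach:** We use a small part of the sample to extract common factors within nested clusters of variables. This produces a nearly linear number of features in which every $s$-sparse loading can be expanded without substantial cancellation. We then fit a graphical lasso in these features. The resulting bound does not depend on $q$, because the factors of any model have total variance at most $d$ under that model.

**Main Contributions:** For fixed $s$ and inverse eigenvalues up to $\exp(d^c)$, we prove (a) an oracle inequality against all models with $s$-sparse loadings, with a running-time exponent independent of $s$, and (b) graph recovery in these models, allowing degrees that grow polynomially with $d$. We also determine (c) the minimax rate, including its dependence on $s$, for $s\log^3d\le n\le d^{3/2}/s$.

**Outline:** Section 2 gives the model, the representation, the algorithms and the theorems. Section 3 discusses limitations. All proofs are in the supplementary materials.

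## 2 Gaussian Precision Factor Models of Bounded Width

Let $y_1,\dots,y_n$ be independent $\mathrm N_d(0,\Sigma)$ vectors, with $\Sigma$ positive definite. For $s\ge2$, define
$$
\mathcal F_s=\Big\{\Omega\succ0:\ \Omega=\sum_{h=1}^{q}\lambda_h\lambda_h^{\rm T}\text{ for some }q\text{ and some $s$-sparse }\lambda_1,\dots,\lambda_q\Big\}.
$$
A nonnegative diagonal $\Delta$ is included through factors with one nonzero entry. These are the positive definite matrices of *factor width* at most $s$.

The class contains every Gaussian Bayesian network with at most $s-1$ parents per node. Indeed, the structural equations $y_j=b_j^{\rm T}y+\mathrm N(0,v_j)$ give $\Omega=\sum_j v_j^{-1}(e_j-b_j)(e_j-b_j)^{\rm T}$. It therefore also contains every decomposable model with cliques of size at most $s$.

Write $\langle A,B\rangle=\operatorname{tr}(A^{\rm T}B)$ and $\|u\|_A^2=u^{\rm T}Au$. Let $\kappa$ be the reciprocal of the smallest eigenvalue of the correlation matrix of $\Sigma$. Thus
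$$
\sum_j\sigma_{jj}u_j^2\le\kappa\|u\|_\Sigma^2\qquad(u\in\mathbb R^d).\tag{1}
$$
Running times count real arithmetic operations, comparisons and square roots.

### 2.1 Local Factor Representation

The following representation is our main technical tool.

**Proposition 1.** *Fix $s\ge2$ and $\delta\in(0,1)$. There are $c\in(0,\delta]$, $d_0$, and an algorithm with the following properties for $d\ge d_0$. From $\lfloor d^\delta\rfloor$ observations and in $O(d^{3+\delta})$ operations, it computes a family $\mathcal U$ of at most $d^{1+\delta}$ subspaces of $\mathbb R^d$, each of dimension at most $d^\delta$. If $\kappa\le\exp(d^c)$, then with probability at least $1-d^{-2}$, every $s$-sparse $\lambda$ can be written as*
$$
\lambda=\sum_I u_I,\qquad \sum_I\|u_I\|_\Sigma^2\le7\|\lambda\|_\Sigma^2,
$$
*with fewer than $2^s$ summands, each lying in a member of $\mathcal U$.*

### 2.2 Computation

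Given $\epsilon\in(0,1)$, set $\delta=\epsilon/10$ and $\tau=d^\delta/\sqrt n$.

**Step 1.** Compute $\mathcal U$ from the first $\lfloor d^\delta\rfloor$ observations, and add the coordinate axes to it. Let $S$ be the average of $y_iy_i^{\rm T}$ over the remaining observations. Let $\mathcal D$ be the union of $S$-orthonormal bases of the members of $\mathcal U$.

**Step 2.** Represent the estimate as $\Omega(A)=\sum_{u,v\in\mathcal D}A_{uv}uv^{\rm T}$, with $A$ symmetric, and write $\|A\|_1=\sum|A_{uv}|$. Initialize at $\Omega(A)=\operatorname{diag}(S)^{-1}$, using the coordinate axes.

**Step 3.** Rescale $A$ so that $\langle S,\Omega(A)\rangle+\tau\|A\|_1=d$.

**Step 4.** Find $u,v\in\mathcal D$ maximizing $g=|u^{\rm T}\{\Omega(A)^{-1}-S\}v|$. If $g\le2\tau$, return $\widehat\Omega=\Omega(A)$. Otherwise, update $A$ to add
$$
\pm\frac{g}{4(1+g)^2}\cdot\frac{uv^{\rm T}+vu^{\rm T}}2
$$
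to $\Omega(A)$, with the sign of the maximizing entry, and return to Step 3.

The algorithm stops with its current iterate after $nd$ updates, or if Step 3 has no positive solution. Neither occurs on the high-probability event used in the proofs.

### 2.3 Graph Selection

Let $\|z\|_{\mathcal D}=\min\{\sum_u|c_u|:z=\sum_{u\in\mathcal D}c_uu\}$. To estimate individual entries, we use a scale-adaptive version of CLIME:
$$
\widehat z_i\in\arg\min\Big\{\|z\|_{\mathcal D}:\ e_i^{\rm T}z\ge0,\ \ \max_{u\in\mathcal D}|u^{\rm T}(Sz-e_i)|\le\tau\sqrt{e_i^{\rm T}z}\Big\}.\tag{2}
$$
This is a second-order cone program with $O(d^{1+\epsilon})$ variables and constraints. Put $\widetilde\omega_{ij}=e_j^{\rm T}\widehat z_i$. For a threshold parameter $\rho\in(0,1]$, select the edge $i<j$ when
$$
|\widetilde\omega_{ij}|>\tfrac12\rho\,(\widetilde\omega_{ii}\widetilde\omega_{jj})^{1/2}.
$$

### 2.4 Convergence Rates

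**Loss and Assumptions:** The Kullback–Leibler divergence from $\mathrm N_d(0,\Sigma)$ to $\mathrm N_d(0,\Omega^{-1})$ is
$$
\mathrm{KL}(\Sigma,\Omega)=\tfrac12\{\langle\Sigma,\Omega\rangle-\log\det(\Sigma\Omega)-d\}.
$$
Fix $s\ge2$ and $\epsilon\in(0,1)$. There are constants $c>0$ and $d_0$, depending only on $(s,\epsilon)$, for which Theorems 1 and 3 hold under the following conditions.

- **(C1)** $d\ge d_0$ and $n\ge d^\epsilon$.
- **(C2)** $\kappa\le\exp(d^c)$.

**Theorem 1.** *Under (C1) and (C2), the algorithm of Section 2.2 takes $O(nd^{3+\epsilon})$ operations. With probability at least $1-1/d$, it returns a positive definite $\widehat\Omega$ satisfying*
$$
\frac1d\,\mathrm{KL}(\Sigma,\widehat\Omega)\ \le\ \inf_{\Omega\in\mathcal F_s}\frac1d\,\mathrm{KL}(\Sigma,\Omega)+\sqrt{\frac{d^\epsilon}{n}}.
$$

**Remark 1.** Theorem 1 does not assume $\Sigma^{-1}\in\mathcal F_s$. In particular, $\widehat\Omega$ competes with the best Gaussian Bayesian network of in-degree below $s$, over all orderings, parent sets and parameters. The estimate need not itself belong to $\mathcal F_s$.

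The next theorem allows $s$ to grow and needs neither (C1) nor (C2).

**Theorem 2.** *There are absolute constants $C_1,c_1,d_1>0$ such that the following hold for $d\ge d_1$ and $2\le s\le d$.*

*(a) Suppose $n\ge C_1s\log d$. For every $\Sigma$, with probability at least $1-1/d$, the maximum likelihood estimator over $\mathcal F_s$ exists and satisfies the inequality of Theorem 1 with last term $C_1(s\log d/n)^{1/2}$.*

*(b) Suppose $s\log^3d\le n\le d^{3/2}/s$. For every positive definite estimator $\widehat\Omega$, there is an $\Omega\in\mathcal F_s$ with $I\preceq\Omega\preceq13I$ such that, under $\Sigma=\Omega^{-1}$,*
$$
\Pr\Big\{\frac1d\,\mathrm{KL}(\Sigma,\widehat\Omega)\ge c_1\sqrt{\frac{s\log d}{n}}\Big\}\ge\frac14.
$$

For graph selection, suppose that $\Sigma^{-1}=\Omega=\sum_h\lambda_h\lambda_h^{\rm T}\in\mathcal F_s$. For any such factorization, define the *load* of variable $i$ as
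$$
\ell_i=\sum_{h:\lambda_{ih}\ne0}\|\lambda_h\|_\Sigma^2.
$$

**Theorem 3.** *Suppose $\Sigma^{-1}\in\mathcal F_s$ and that (C1) and (C2) hold. With probability at least $1-1/d$, for all $i,j$ with $n\ge d^\epsilon\max(\ell_i,\ell_j)$,*
$$
\frac{|\widetilde\omega_{ij}-\omega_{ij}|}{\sqrt{\omega_{ii}\omega_{jj}}}\le\sqrt{\frac{d^\epsilon\max(\ell_i,\ell_j)}{n}}.
$$
*On the same event, the selected graph is exact if every nonzero partial correlation has magnitude at least $\rho$ and $n\ge25\rho^{-2}d^\epsilon\max_i\ell_i$.*

**Remark 2.** Since $\lambda_h\lambda_h^{\rm T}\preceq\Omega$, we have $\|\lambda_h\|_\Sigma\le1$. Hence $\ell_i$ is at most the number of factors involving $i$. Also, $\sum_i\ell_i\le s\langle\Sigma,\Omega\rangle=sd$. Thus the average load is at most $s$, even when the graph is complete.

## 3 Discussion

For fixed column sparsity, precision factor models can be fitted in nearly cubic time per observation, at nearly the minimax rate. The guarantee is uniform over the number of factors and the degrees of the graph, and it tolerates condition numbers that are exponential in a small power of $d$.

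The results concern point estimation and graph selection; we do not construct a posterior sampler. The constants in Proposition 1 are far too large for direct practical use. We also leave open whether the factor $d^\epsilon$ and condition (C2) can be removed while keeping the running-time exponent independent of $s$.

---

# Supplementary Materials

**Notation:** We write $P_U$ for orthogonal projection onto $U$, and $P_U^\perp=\mathrm{Id}-P_U$.

We use the following standard bound (Vershynin, 2012). Let $S'$ be the sample second-moment matrix of $n'$ observations, and let $V$ be a fixed subspace of dimension $r$. If $r+x\le n'$, then with probability at least $1-2e^{-x}$,
$$
|u^{\rm T}(S'-\Sigma)v|\le C_0\sqrt{(r+x)/n'}\ \|u\|_\Sigma\|v\|_\Sigma\qquad(u,v\in V),\tag{S.1}
$$
where $C_0$ is absolute.

## S.1 Construction of the Local Factors

### S.1.1 Covering the residual correlations

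After a few common factors are removed, the remaining correlated pairs can be covered by a few partitions into small clusters. The random-walk and level-set argument below adapts the method of Arora et al. (2015). Projecting out a few selected variables is also central to Chandrasekaran et al. (2025).

**Lemma 1.** *Let $\mathcal A,\mathcal B$ have at most $D\ge2$ elements each, and let $\pi$ be a positive probability vector on $\mathcal B$. Let $(U_b)_{b\in\mathcal B}$ be subspaces of a Euclidean space, each of dimension at most $r\ge1$. For $0<\eta\le1$, $Q\ge1$ and a positive integer $t$, let*
$$
R\ge16Q^2D^{2/t}(4r/\eta^2)^{4t},\qquad N=\lceil128D^{2/t}\log D\rceil.
$$
*There is a sum $L$ of at most $R$ of the $U_b$ with the following property. Given any subspaces $(V_a)_{a\in\mathcal A}$ of dimension at most $r$, call $(a,b)$ linked if $\|P_{V_a}P_L^\perp P_{U_b}\|_F>\eta$. Then there are $N$ partial colorings of $\mathcal A\sqcup\mathcal B$ such that:*

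*(i) each color class meets $\mathcal B$ in a set of $\pi$-measure at most $1/Q$;*

*(ii) each linked pair shares a color in at least one coloring.*

*If the ambient dimension is at most $D$, these objects can be computed in $O\{(R^2r^3+Nt)(|\mathcal A|+|\mathcal B|)D^2\}$ operations.*

*Proof.* **Selecting $L$.** Put $F_b=P_L^\perp P_{U_b}P_L^\perp$ and $\bar F=\sum_b\pi(b)F_b$. Start with $L=0$, and add $U_b$ to $L$ whenever $\langle F_b,\bar F\rangle>r/R$. The projection onto $P_L^\perp U_b$ dominates $F_b$, so each addition lowers $\operatorname{tr}\bar F$ by more than $r/R$. Initially $\operatorname{tr}\bar F\le r$. After at most $R$ additions, therefore,
$$
\langle F_b,\bar F\rangle\le r/R\qquad\text{for all }b.\tag{S.2}
$$
Note that $(a,b)$ is linked exactly when $\langle P_{V_a},F_b\rangle>\eta^2$.

It suffices to construct, for any nonempty set $E$ of linked pairs, a coloring satisfying (i) that covers a fraction $D^{-2/t}/64$ of $E$. Repeating this $N$ times covers all of the at most $D^2$ pairs.

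**Reduction to one cluster.** Let $\mu$ be uniform on $E$, with marginals $\alpha,\beta$. The set $\{b:\beta(b)>Q\pi(b)\}$ has $\pi$-measure at most $1/Q$. If its $\beta$-measure is at least $1/4$, give it and all of $\mathcal A$ one color.

Otherwise, initialize
$$
\mathcal A'=\{a:\alpha(a)>0\},\qquad \mathcal B'=\{b:\pi(b)/4\le\beta(b)\le Q\pi(b)\},
$$
so that $\mu(\mathcal A'\times\mathcal B')\ge1/2$. We show that, while $\mu(\mathcal A'\times\mathcal B')\ge1/4$, there are $A\subseteq\mathcal A'$ and $B\subseteq\mathcal B'$ with
$$
\beta(B)\le\frac1{4Q},\qquad \mu(A\times B)\ge\frac{D^{-2/t}}{16}\{\alpha(A)+\beta(B)\}>0.\tag{S.3}
$$
Give $A\cup B$ a new color and delete it from $\mathcal A'\sqcup\mathcal B'$. Each class has $\pi(B)\le1/Q$. At termination, the deleted values of $\alpha(A)+\beta(B)$ sum to at least $1/4$, which gives the required coverage.

**Finding a cluster.** Define $H:L^2(\mathcal B',\beta)\to L^2(\mathcal A',\alpha)$ by
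$$
(Hf)(a)=\sum_{b\in\mathcal B'}\mu(a,b)f(b)/\alpha(a),
$$
and put $M=H^*H$. Both $H$ and $H^*$ preserve nonnegativity and contract the $L^1$ and $L^2$ norms.

Apply these operators entrywise to the function $F:b\mapsto F_b$, for which $\|F\|_2^2\le r$. The linked pairs and Cauchy–Schwarz give $\eta^2/4\le\sqrt r\,\|HF\|_2$. Jensen's inequality for the spectral measure of $M$ then yields
$$
\|M^tF\|_2^2\ge\frac{\langle F,MF\rangle^{2t}}{\|F\|_2^{4t-2}}\ge r\Big(\frac{\eta^2}{4r}\Big)^{4t}.
$$
Let $f_b=\mathbf 1_{\{b\}}/\beta(b)$. Since $\langle F_b,F_{b'}\rangle\ge0$ and $\beta\le Q\pi$ on $\mathcal B'$, (S.2) gives
$$
\|M^tF\|_2^2=\sum_{b,b'\in\mathcal B'}\beta(b)\beta(b')\langle M^tf_b,M^tf_{b'}\rangle\langle F_b,F_{b'}\rangle\le\frac{Qr}{R}\max_{b\in\mathcal B'}\|M^tf_b\|_2^2.
$$
Hence some $b\in\mathcal B'$ satisfies
$$
\|M^tf_b\|_2^2\ge16QD^{2/t}.\tag{S.4}
$$
Also $\|f_b\|_2^2\le|E|\le D^2$. Consequently, for some $i<t$, the nonnegative function $f=M^if_b$ satisfies
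$$
\|Hf\|_2\ge\|Mf\|_2\ge D^{-1/t}\|f\|_2,\qquad\|f\|_2^2\ge16QD^{2/t},\qquad\|f\|_1\le1.
$$

Set $g=f\mathbf 1\{f\ge4Q\}$. Its support has $\beta$-measure at most $1/(4Q)$. Since $\|f-g\|_2^2\le4Q$, we have $g\ne0$ and $\|Hg\|_2\ge\frac12D^{-1/t}\|g\|_2$.

Normalize $\|g\|_2=1$, put $h=Hg/\|Hg\|_2$, and extend both functions by zero. By Cauchy–Schwarz,
$$
\mathrm E_\mu\min\{h(a)^2,g(b)^2\}\ge\frac{\{\mathrm E_\mu h(a)g(b)\}^2}{\mathrm E_\mu\max\{h(a)^2,g(b)^2\}}\ge\frac{D^{-2/t}}8.
$$
For $A_x=\{h^2\ge x\}$ and $B_x=\{g^2\ge x\}$, the left side equals $\int_0^\infty\mu(A_x\times B_x)\,dx$. Moreover, $\int_0^\infty\{\alpha(A_x)+\beta(B_x)\}\,dx=2$. Some $x>0$ therefore gives (S.3).

**Cost.** Deletions can only decrease $\|M^tf_b\|_2$, so an index that fails (S.4) need not be tried again for the same coloring. Each success deletes a vertex. One coloring thus takes $O(|\mathcal A|+|\mathcal B|)$ trials, each of cost $O(tD^2)$. Selecting $L$ and listing the links by direct inner products of bases fit within the stated bound. ∎

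### S.1.2 Cells and sweeps

In the rest of Section S.1, $I,J,K$ denote nonempty subsets of $[s]=\{1,\dots,s\}$, and $D=sd$.

A *cell system* assigns to each $I$ a partition of $I\times[d]$ into *$I$-cells*. We require that, whenever $I\subset K$, each $I$-cell lies in a $K$-cell. A tuple $\mathbf a\in[d]^s$ is *consistent* if, for every $I$, the points $(j,a_j)$ with $j\in I$ lie in a single $I$-cell, denoted $C_I(\mathbf a)$.

In the *root system*, the cells are singletons when $|I|=1$, and there is just one cell when $|I|\ge2$. Every tuple is consistent with it.

Order the sets as $I_1,\dots,I_{2^s-1}=[s]$ by nondecreasing size. Define constants
$$
\zeta=2^{-s-3},\qquad b_1=1,\qquad\eta_p=\frac{\zeta^2}{2b_p^2},\qquad b_{p+1}=\frac{2^sb_p}{\eta_p},
$$
and let $\eta_*=\min_{p<2^s}\eta_p$. Put $T=\lceil d^c\rceil$. For positive integers $m_k\le t_k$, chosen below, define $r_1=1$ and, for $2\le k\le s$,
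$$
Q_k=D^{1/m_k},\quad R_k=\big\lceil16Q_k^2D^{2/t_k}(4r_{k-1}/\eta_*^2)^{4t_k}\big\rceil,\quad r_k=4^sTr_{k-1}R_k.\tag{S.5}
$$
Let $N_k=\lceil128D^{2/t_k}\log D\rceil$.

Given a cell system, attach a subspace $U_{I,C}\subseteq\mathbb R^d$ to each $I$-cell $C$. Initially, the $\{j\}$-cell $\{(j,a)\}$ carries $\mathbb Re_a$, and all cells with $|I|\ge2$ carry the zero subspace.

We then perform $T$ *sweeps*. Each sweep uses its own inner product on $\mathbb R^d$, specified in Section S.1.4. For $p=1,\dots,2^s-2$, with $I=I_p$, a sweep does the following.

**(a) Extract factors.** For each later set $J\not\supset I$, put $K=I\cup J$ and $k=|K|$. In each $K$-cell $C$, apply the selection step of Lemma 1 to the subspaces of the $J$-cells inside $C$. Use weights proportional to cell size and parameters $(r_{k-1},\eta_p,Q_k,t_k,R_k)$. Add the resulting subspace $L_{J,C}$ to $U_{K,C}$. Skip cells that contain no $J$-cell.

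**(b) Regress them out.** For each $I$-cell $C$ and each $K\supsetneq I$, let $P_K$ project onto the subspace of the $K$-cell containing $C$. Replace $U_{I,C}$ by its image under
$$
\Big(\mathrm{Id}+\eta_p^{-2}\sum_{K\supsetneq I}P_K\Big)^{-1}.\tag{S.6}
$$

**(c) Record links.** For each application in (a), compute the links and colorings of Lemma 1. The $V_a$ are the updated subspaces of the $I$-cells inside that $K$-cell.

A $K$-cell receives at most $4^s$ additions per sweep, and (b) preserves dimension. By induction, $\dim U_{K,C}\le r_{|K|}$ throughout. In (a), both $I$ and $J$ are proper subsets of $K$, so the dimension hypotheses of Lemma 1 hold. The subspaces of the sets $J\not\supset I$ do not change during step $p$.

Call a consistent tuple *clean* if $(C_I(\mathbf a),C_J(\mathbf a))$ is never linked in any sweep.

**Lemma 2.** *Let $\mathbf a$ be clean. Suppose $\lambda=\sum_Iu_I$ with $u_I\in U_{I,C_I(\mathbf a)}$ before a sweep. After the sweep there is such a decomposition $\lambda=\sum_Iu_I'$ satisfying, in the norm of that sweep,*
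$$
\sum_I\|u_I'\|^2\le\|\lambda\|^2+\frac1{16}\sum_I\|u_I\|^2.
$$

*Proof.* Let $Z=\sum_I\|u_I\|$ at the start of the sweep. We update the decomposition step by step. Before step $p$, let $x_p$ be the sum of the unprocessed components, and let $Z_p$ be the sum of their norms. Thus $x_1=\lambda$. We maintain $Z_p\le b_pZ$.

At step $p$, write $I=I_p$, $\eta=\eta_p$ and $u=u_I$. Let $u'$ be the image of $u$ under (S.6). Then
$$
u=u'+\eta^{-2}\sum_{K\supsetneq I}P_Ku',\qquad \langle u',u\rangle=\|u'\|^2+\eta^{-2}\sum_{K\supsetneq I}\|P_Ku'\|^2.
$$
Hence $\|u'\|\le\|u\|$ and $\|P_Ku'\|\le\eta\|u\|$.

For every later $J$, we claim that
$$
|\langle u',u_J\rangle|\le2\eta\|u\|\|u_J\|.\tag{S.7}
$$
If $J\supset I$, this follows from the bound on $P_Ju'$. Otherwise, let $K=I\cup J$ and $L=L_{J,C_K(\mathbf a)}$. Since $L\subseteq U_{K,C_K(\mathbf a)}$, we have $\|P_Lu'\|\le\eta\|u\|$. Cleanliness gives $|\langle u',P_L^\perp u_J\rangle|\le\eta\|u'\|\|u_J\|$. These two bounds prove (S.7). It follows that
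$$
\|u'\|^2\le\langle u',u\rangle\le\langle u',x_p\rangle+2\eta Z_p^2\le\langle u',x_p\rangle+\zeta^2Z^2.
$$

Now replace $u_I$ by $u'$, and add $\eta^{-2}P_Ku'$ to each $u_K$ with $K\supsetneq I$. This preserves the sum and the subspace memberships, and leaves processed components unchanged. It also gives $Z_{p+1}\le2^sZ_p/\eta\le b_{p+1}Z$. Since $x_{p+1}=x_p-u'$,
$$
\|x_{p+1}\|^2+\|u'\|^2\le\|x_p\|^2+2\zeta^2Z^2.
$$
Sum over $p$. The final $x_p$ is $u'_{[s]}$, and the accumulated error is at most $2^{s+1}\zeta^2Z^2$. By Cauchy–Schwarz, this is at most $1/32$ of the initial $\sum_I\|u_I\|^2$. ∎

### S.1.3 Making every tuple clean

We form a tree of cell systems, starting from the root system. At each node we run the $T$ sweeps from the initial subspaces.

A child is specified by a sweep, a pair $(I,J)$ from step (a), and a coloring index $\nu\le N_{|K|}$, where $K=I\cup J$. Use the $\nu$th coloring in every $K$-cell. Give $(j,a)\in K\times[d]$ the color of its $J$-cell if $j\in J$, and the color of its $I$-cell otherwise. Uncolored points receive an extra color. Split the $I'$-cells by color for every $I'\subseteq K$. The result is again a cell system, and we say that the child has *type* $(J,K)$.

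Along any path, each type $(J,K)$ is allowed at most $m_{|K|}$ times.

**Lemma 3.** *Every tuple is clean at some node of this tree.*

*Proof.* Suppose $\mathbf a$ is consistent with a node but is not clean there. Then some pair $(C_I(\mathbf a),C_J(\mathbf a))$ is linked, and so shares a color in some coloring. The tuple is consistent with the corresponding refinement.

By Lemma 1(i), this refinement divides
$$
|C_K(\mathbf a)\cap(J\times[d])|
$$
by at least $Q_{|K|}=D^{1/m_{|K|}}$. This count starts at most $D$, never increases, and is always at least one. Hence the tuple needs at most $m_{|K|}$ refinements of type $(J,K)$. Its path stays within the tree and ends at a node where it is clean. ∎

### S.1.4 Proof of Proposition 1

**Parameters.** Put $\delta'=\delta/2^{s+4}$, $a_0=\lceil4^{s+1}/\delta'\rceil$ and $t_k=a_0m_k$. Below, $C$ may depend on $s,\delta$ and the $m_k$, but not on $c$ or $d$.

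By (S.5), $r_k\le CT^CD^{\gamma_k}$, where
$$
\gamma_1=0,\qquad\gamma_k=4/m_k+(4t_k+1)\gamma_{k-1}.
$$
Thus $\gamma_s=\sum_{k=2}^s(4/m_k)\prod_{j>k}(4t_j+1)$. Choose $m_s,m_{s-1},\dots,m_2$, in that order, so that $\gamma_s\le\delta'/2$.

The tree has bounded depth and fewer than $4^s$ types. A node has at most $2^sTN_{|K|}$ children of type $(J,K)$. The number of nodes is therefore at most
$$
C\prod_{(J,K)}(2^sTN_{|K|})^{m_{|K|}}\le C(T\log D)^CD^{2\cdot4^s/a_0}\le C(T\log D)^CD^{\delta'/2}.
$$
Choose $c\le\delta$ small enough, and then $d_0$ large enough, that the number of nodes, $r_s$, $R_s$, $T$ and all $N_k$ are at most $D^{\delta'}$.

Let $\mathcal U$ consist of the final subspaces at all nodes. Each node has at most $2^sD$ cells, so $\mathcal U$ has the asserted size and dimensions. Summing the cost in Lemma 1 over cells, sweeps and nodes gives $O(D^{3+8\delta'})$ operations. Step (b) takes place in a space of dimension at most $2^sr_s$ for each cell, and fits within the same bound.

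**Inner products from data.** Assign a separate batch of observations to each pair (depth in the tree, sweep number). If $S'$ is that batch's second-moment matrix, the sweep uses the inner product with matrix
$$
G=S'+\tfrac13\,4^{-T}\operatorname{diag}(S'),
$$
which is almost surely positive definite.

Within a sweep, define the *reach* of a subspace as the least number of start-of-sweep subspaces whose sum contains it. Steps (a) and (b) multiply the largest reach by at most $2^s(1+2^sR_s)$. Every reach is therefore at most
$$
W=(4^{s+1}R_s)^{2^s}\le Cd^{\delta/16}.
$$

The start-of-sweep subspaces depend only on earlier batches. Condition on those batches. Apply (S.1) to the coordinate axes and, at each node of the given depth, to each of the at most $(2^sD)^W$ sums of $W$ start-of-sweep subspaces. With batches of size $CW(r_s+\log D)$, a union bound shows that, with probability at least $1-d^{-2}$, in all sweeps and on all these subspaces,
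$$
\tfrac12\|u\|_\Sigma^2\le\|u\|_{S'}^2\le\tfrac32\|u\|_\Sigma^2.
$$
By (1) and $4^{-T}\kappa\le1$, on the same subspaces,
$$
\tfrac12\|u\|_\Sigma^2\le\|u\|_G^2\le2\|u\|_\Sigma^2.\tag{S.8}
$$
There are at most $CT$ batches, so at most $\lfloor d^\delta\rfloor$ observations are used when $d$ is large.

**Conclusion.** Write $\lambda=\sum_{j=1}^s\lambda_{a_j}e_{a_j}$ with distinct $a_j$, and take a node where $\mathbf a$ is clean. Let $\mathcal E_t=\sum_I\|u_I\|_\Sigma^2$ for the decomposition after $t$ sweeps. Initially, $\mathcal E_0\le\kappa\|\lambda\|_\Sigma^2$ by (1).

Inequality (S.8) applies to $\lambda$ and to every component before and after a sweep. Lemma 2 therefore gives
$$
\mathcal E_{t+1}\le4\|\lambda\|_\Sigma^2+\mathcal E_t/4.
$$
Hence $\mathcal E_T\le(16/3+4^{-T}\kappa)\|\lambda\|_\Sigma^2\le7\|\lambda\|_\Sigma^2$. ∎

## S.2 Proofs of the Theorems

### S.2.1 A common event

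Let $z_i=\Sigma^{-1}e_i$. The matrix $S$ is independent of $\mathcal U$ and uses at least $n/2$ observations. Apply (S.1), with $x=d^\delta$, to all sums of two subspaces taken from $\mathcal U$ and the lines $\mathbb Rz_i$. For large $d$, the relative error is at most $\tau/2$ on every such sum, and $\tau\le1/2$.

Together with Proposition 1, this gives an event of probability at least $1-1/d$ on which, for all $u,v\in\mathcal D$ and all $i$,
$$
|u^{\rm T}(S-\Sigma)v|\le\tau,\qquad|u^{\rm T}(Sz_i-e_i)|\le\tau\|z_i\|_\Sigma,\qquad S_{ii}\le2\sigma_{ii}.\tag{S.9}
$$
On this event, expanding each $u_I$ in its orthonormal basis shows that every $s$-sparse $\lambda$ satisfies
$$
\|\lambda\|_{\mathcal D}\le d^{\delta/2}\sum_I\|u_I\|_S\le d^{\delta/2}\sqrt{14\cdot2^s}\,\|\lambda\|_\Sigma\le d^\delta\|\lambda\|_\Sigma.\tag{S.10}
$$
The proofs of Theorems 1 and 3 take place on this event.

### S.2.2 Proof of Theorem 1

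**Termination.** Define
$$
\Phi(A)=\langle S,\Omega(A)\rangle+\tau\|A\|_1-\log\det\Omega(A).
$$
By (S.9),
$$
\langle S,\Omega(A)\rangle+\tau\|A\|_1\ge\langle\Sigma,\Omega(A)\rangle.\tag{S.11}
$$
Thus Step 3 is well defined. It minimizes $\Phi$ over positive rescalings. Also,
$$
\Phi(A)\ge d+\log\det\Sigma\ge d+\sum_j\log\sigma_{jj}-d\log\kappa.
$$
The initial value of $\Phi$ is at most $2d+\sum_j\log(2\sigma_{jj})$, so its total decrease is at most $d(2+\log\kappa)$.

Write the update in Step 4 as $\theta E$, where $\theta=g/\{4(1+g)^2\}$. Put $X=\Omega(A)^{-1/2}E\,\Omega(A)^{-1/2}$. Every $u\in\mathcal D$ satisfies $u^{\rm T}\Omega(A)^{-1}u\le1+g$, so $\|X\|_F\le1+g$ and $\|\theta X\|_F\le1/4$. The update therefore preserves positive definiteness.

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, and $g>2\tau$, the change in $\Phi$ is at most
$$
\theta(\tau-g)+\theta^2(1+g)^2\le-\frac{g^2}{16(1+g)^2}\le-\frac{\tau^2}{16}.
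$$
There are at most $16d(2+d^c)/\tau^2<nd$ updates.

The matrix with entries $u^{\rm T}\Omega(A)^{-1}v$ can be maintained through rescalings and rank-two updates at cost $O(|\mathcal D|^2)=O(d^{2+4\delta})$ each. Including Step 1 and initialization, the total cost is $O(nd^{3+\epsilon})$.

**Risk.** Let $\Omega=\sum_h\lambda_h\lambda_h^{\rm T}\in\mathcal F_s$. Rescaling so that $\langle\Sigma,\Omega\rangle=d$ can only decrease its loss. By (S.10), $\Omega=\Omega(A')$ for some $A'$ with
$$
\|A'\|_1\le d^{2\delta}\sum_h\|\lambda_h\|_\Sigma^2=d^{1+2\delta}.
$$
The stopping rule and (S.9) give $|u^{\rm T}(\widehat\Omega^{-1}-\Sigma)v|\le3\tau$ for all $u,v\in\mathcal D$. By concavity of $\log\det$,
$$
\log\det\Omega-\log\det\widehat\Omega\le\langle\widehat\Omega^{-1},\Omega\rangle-d=\langle\widehat\Omega^{-1}-\Sigma,\Omega\rangle\le3\tau d^{1+2\delta}.
$$
Step 3 and (S.11) give $\langle\Sigma,\widehat\Omega\rangle\le d$. Consequently,
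$$
\frac{\mathrm{KL}(\Sigma,\widehat\Omega)-\mathrm{KL}(\Sigma,\Omega)}d\le\frac{3d^{3\delta}}{2\sqrt n}\le\sqrt{\frac{d^\epsilon}n}.\qquad∎
$$

### S.2.3 Proof of Theorem 2

**(a)** This extends the argument of Soloff et al. (2020). Let $S$ now use all $n$ observations. By (S.1) and a union bound over supports, with probability at least $1-1/d$,
$$
|\lambda^{\rm T}(S-\Sigma)\lambda|\le\xi\|\lambda\|_\Sigma^2\quad\text{for all $s$-sparse }\lambda,\qquad\xi=C\sqrt{s\log d/n}\le\tfrac12.
$$
Summing over factors gives $|\langle S-\Sigma,\Omega\rangle|\le\xi\langle\Sigma,\Omega\rangle$ on $\mathcal F_s$.

The cone generated by the $s$-sparse matrices $\lambda\lambda^{\rm T}$ is closed. Hence $\langle S,\Omega\rangle-\log\det\Omega$ has compact sublevel sets in $\mathcal F_s$, and a minimizer $\widehat\Omega$ exists. Optimality under rescaling gives $\langle S,\widehat\Omega\rangle=d$, so $\langle\Sigma,\widehat\Omega\rangle\le2d$. For any $\Omega\in\mathcal F_s$ scaled to have $\langle\Sigma,\Omega\rangle=d$,
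$$
2\{\mathrm{KL}(\Sigma,\widehat\Omega)-\mathrm{KL}(\Sigma,\Omega)\}\le\langle\Sigma-S,\widehat\Omega-\Omega\rangle\le3\xi d.
$$

**(b)** *A random model.* Put
$$
p=\lfloor d/2\rfloor,\quad r=s-1,\quad m=\Big\lceil\sqrt{\frac{20n}{r\log d}}\Big\rceil,\quad k=mr,\quad g=\lfloor p/k\rfloor.
$$
For large $d$, the assumptions imply $m\ge\log d$ and $g\ge d^{1/5}\ge8$.

Call the first $p$ coordinates *hubs*. From the others, form $k$ disjoint groups of size $g$, arranged in $m$ batches of $r$ groups. Each hub independently chooses one uniform coordinate and one uniform sign in every group. Let $x_{il}$ be the signed indicator of hub $i$'s choices in batch $l$. Set
$$
\lambda_{il}=\frac{e_i+x_{il}/\sqrt r}{\sqrt m},\qquad\Omega=I+\sum_{i,l}\lambda_{il}\lambda_{il}^{\rm T}\in\mathcal F_s.
$$
The summands are independent and have norm $2/m$. The expectation of their sum is diagonal, with entries at most $2$.

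The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) applies to independent positive semidefinite $d\times d$ summands of norm at most $B$ whose expected sum has norm at most $\mu$. It bounds the probability that the sum has norm at least $x\ge\mu$ by $d(e\mu/x)^{x/B}$. Hence $\Omega\preceq13I$ except with probability at most $d\,2^{-6m}\le1/d$.

*Information in the sample.* Let $\bar\Omega=\mathrm E\Omega$. Both $\Omega$ and $\bar\Omega$ dominate $I$. Taylor's theorem gives
$$
\mathrm E\,\mathrm{KL}(\Omega^{-1},\bar\Omega)\le\tfrac14\mathrm E\|\Omega-\bar\Omega\|_F^2\le p/m.
$$
The mutual information between the sample and the $pk$ independent choices is therefore at most $np/m$. The average information about a single choice is at most $n/(m^2r)\le\frac14\log g$.

Each choice has $2g$ possible values. By Fano's inequality, any decoder has expected error fraction at least $1/2$. It therefore makes at least $pk/4$ errors with probability at least $1/3$.

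*From estimation to decoding.* Let $\widetilde\Sigma$ minimize $\mathrm{KL}(\cdot,\widehat\Omega)$ over $\{I/13\preceq\Sigma'\preceq I\}$. This function is nonnegative and $\frac12$-strongly convex on that set. Whenever $\Omega\preceq13I$,
$$
\mathrm{KL}(\Omega^{-1},\widehat\Omega)\ge\tfrac14\|\Omega^{-1}-\widetilde\Sigma\|_F^2\ge\frac{\|\Omega-\widetilde\Sigma^{-1}\|_F^2}{4\cdot13^4}.
$$
The entries of $\Omega$ between a hub and a group form a signed coordinate vector of length $1/(m\sqrt r)$. Decode each choice from $\widetilde\Sigma^{-1}$ by taking the nearest such vector. Each error contributes at least $1/(2m^2r)$ to the squared Frobenius distance.

With probability at least $1/3-1/d\ge1/4$, we thus have both $\Omega\preceq13I$ and $\|\Omega-\widetilde\Sigma^{-1}\|_F^2\ge p/(8m)$. Some fixed $\Omega\preceq13I$ attains this probability. Since $1/m$ is of order $(s\log d/n)^{1/2}$, the result follows. ∎

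### S.2.4 Proof of Theorem 3

We have $z_i=\sum_h\lambda_{ih}\lambda_h$ and $\|z_i\|_\Sigma^2=e_i^{\rm T}z_i=\omega_{ii}$. By (S.9), $z_i$ is feasible in (2). Optimality, (S.10) and Cauchy–Schwarz give
$$
\|\widehat z_i\|_{\mathcal D}\le\|z_i\|_{\mathcal D}\le d^\delta\sum_h|\lambda_{ih}|\,\|\lambda_h\|_\Sigma\le d^\delta\sqrt{\omega_{ii}\ell_i}.
$$
Put $\gamma=\tau d^\delta\max(\ell_i,\ell_j)^{1/2}$, which is at most one. The identity
$$
\widetilde\omega_{ij}-\omega_{ij}=z_j^{\rm T}(S\widehat z_i-e_i)-\widehat z_i^{\rm T}(Sz_j-e_j)
$$
implies
$$
|\widetilde\omega_{ij}-\omega_{ij}|\le\gamma\sqrt{\omega_{jj}}\,\big(\sqrt{\widetilde\omega_{ii}}+\sqrt{\omega_{ii}}\big).
$$
Taking $j=i$ shows that $\sqrt{\widetilde\omega_{ii}}\le2\sqrt{\omega_{ii}}$. The normalized error is therefore at most $3\gamma$. This proves the first assertion, since $3d^{2\delta}\le d^{\epsilon/2}$ for large $d$.

Under the second sample-size condition, every normalized error is at most $\rho/5$. The statistic $|\widetilde\omega_{ij}|/(\widetilde\omega_{ii}\widetilde\omega_{jj})^{1/2}$ is then at most $\rho/4$ on non-edges and at least $2\rho/3$ on edges. Thresholding at $\rho/2$ recovers the graph. ∎
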